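# A Complete and Decidable Calculus for Kleisli Galois Connections with Least Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Calculational abstract interpretation justifies an analyzer by a chain of inequalities that leads from a specification to an algorithm. Darais and Van Horn made such chains checkable in a constructive proof assistant by giving Galois connections a *specification effect*.

This paper asks whether the chain always exists, and whether a machine can find it. We study generic inequalities built from Galois connections, uninterpreted operations, finite joins and meets, and least fixed points. Operations may carry soundness assumptions, provided these are acyclic and linear.

For Kleisli Galois connections both answers are yes. Finitely many constructively valid rule schemas derive every valid inequality, and an algorithm returns either a derivation or a finite countermodel. The decision problem is Tower-complete.

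For classical Galois connections between arbitrary complete lattices both answers are no. With two connections from a lattice to itself and no assumptions, validity is $\Sigma^1_1$-complete, so no effective calculus is sound and complete. We determine exactly which diagrams of classical connections have a decidable theory in this language.

## 1. Introduction

In Cousot's calculational method [8], one composes a concrete semantics with abstraction and concretization and weakens the result until it is an algorithm. Darais and Van Horn [10] carried this method into Agda. Their *Kleisli Galois connections* keep specifications inside the powerset monad, and a calculation ends with a judgement

$$\mathit{specification}\ \sqsubseteq\ \mathit{return}(\mathit{implementation}).$$

Their framework checks a calculation that a person supplies. It does not say whether a sound analyzer must have a calculation, or whether a classical soundness argument can always be replaced by a constructive one. The completeness theorems of [10, 11] translate between kinds of connection and do not concern derivability. Automation is also left open: [10] anticipates combining the framework with the Galculator [23] so that simple calculations are found mechanically.

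We settle these questions for *generic* calculations with least fixed points. A generic calculation knows nothing about its domains and operations beyond stated soundness assumptions. Every valid judgement of the form studied here has a constructive calculation, and an algorithm finds it.

The specification effect is essential to this result. Evaluate both sides of an inequality in arbitrary complete lattices, and validity is not even arithmetical. Evaluate the left side in the monad, over the same lattices, and validity is decidable.

***Contributions*** For the language of section 2 we give:

1. a constructive calculus for Kleisli Galois connections that is complete under acyclic, linear assumptions, with finite countermodels (Theorem 1);
2. a decision procedure under the same assumptions, and a matching lower bound (Theorem 2); and
3. a classification of diagrams of classical connections, without assumptions, into those with a decidable theory and those with no complete effective calculus (Theorem 3).

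The calculations produced are constructive. Our proofs about them use ordinary classical mathematics and have not been mechanized.

## 2. Generic Calculation

Write $\wp(A)$ for the downward closed subsets of a poset $A$, and $\mathit{return}(a)={\downarrow}a$. By Theorem 5 of [10], a Kleisli Galois connection from $A$ to $B$ amounts to a monotone map $\eta:A\to B$. Its abstraction and concretization extend to downsets as

$$\alpha(X)={\downarrow}\eta[X],\qquad \gamma(Y)=\eta^{-1}[Y].$$

***Terms*** A *signature* has a finite directed multigraph, whose vertices are *sorts* and whose edges are *connections*. It also has finitely many sorted *operations* $f$. Operations of arity zero are constants and stand for inputs. Terms are the well-sorted expressions

$$t::=x\mid\bot\mid\top\mid t\vee t\mid t\wedge t\mid\alpha_i t\mid\gamma_i t\mid f(t,\dots,t)\mid\mu x.t$$

where $i$ ranges over connections. The graph may have cycles. A loop arises, for example, when a pure step function on states is used both forwards and backwards.

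***Models*** A *Kleisli model* gives each sort a poset and each connection a monotone map $\eta_i$. It gives each operation a monotone map $A_1\times\dots\times A_n\to\wp(B)$, extended to downsets by taking unions. A term $t$ denotes a downset $[\![t]\!]$, with $\vee,\wedge,\mu$ read as union, intersection and least fixed point. An operation is *pure* if it is a monotone function followed by *return*.

***Assumptions*** A set $\Delta$ of assumptions gives some operations $f$ a term $\mathit{spec}_f(\bar x)$. A model satisfies $\Delta$ if $\mathit{spec}_f(\bar X)\subseteq f(\bar X)$ for all downsets $\bar X$. We always require two conditions.

- *Acyclic:* the operations can be ordered so that $\mathit{spec}_f$ mentions only operations before $f$.
- *Linear:* in every Kleisli model, $\mathit{spec}_f$ preserves all unions in each argument.

Linearity says that the assumption compares two Kleisli morphisms. It holds if each variable occurs exactly once, and not under $\vee$ or $\mu$. The usual assumption $\alpha\,g(\gamma x_1,\dots,\gamma x_n)\le g^\sharp(x_1,\dots,x_n)$ has this form.

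***Implementations*** An *implementation* is a closed term $u$ without $\gamma$. A model *runs* $u$ if the operations of $u$ are pure and every sort at which $u$ uses $\bot,\top,\vee,\wedge$ or $\mu$ is a complete lattice. Then $u$ has a pure value $|u|$, computed with the lattice operations and with $\eta_i$ for $\alpha_i$. These lattices need not be distributive.

### 2.1 The Calculus

Figure 1 defines $\Delta\vdash t\le u$ for closed terms. Intermediate steps may use an implication $t\to u$ between closed terms. Goals and assumptions may not.

| Rule | Statement |
|---|---|
| order | each sort is a Heyting algebra under the preorder $\le$ |
| monotone | $\alpha_i$, $\gamma_i$ and $f$ are monotone |
| extensive | $t\le\gamma_i\alpha_i t$ |
| reductive | $\alpha_i\gamma_i t\le t$ |
| extension | $\gamma_i$ and $f$ preserve $\bot$ and $\vee$ in each argument |
| assume | $\mathit{spec}_f[\bar u]\le f(\bar u)$ |
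| fold | $e[\mu x.e]\le\mu x.e$ |
| induction | from $e[u]\le u$ infer $\mu x.e\le u$ |

**Figure 1:** The calculus

As an example, assume $\alpha\,\mathit{step}(\gamma y)\le\mathit{step}^\sharp(y)$ and let $u=\mu y.\,\mathit{init}\vee\mathit{step}^\sharp(y)$. Then

$$\begin{aligned}
\gamma\,\mathit{init}\vee\mathit{step}(\gamma u)
&\le\gamma\,\mathit{init}\vee\gamma\alpha\,\mathit{step}(\gamma u)&&\text{(extensive)}\\
&\le\gamma\,\mathit{init}\vee\gamma\,\mathit{step}^\sharp(u)&&\text{(assume)}\\
&\le\gamma u&&\text{(fold).}
\end{aligned}$$

Induction and reductivity give $\alpha(\mu x.\,\gamma\,\mathit{init}\vee\mathit{step}(x))\le u$, the soundness of a loop analysis. The unary operator case of [10] is another such inequality, with its induction hypothesis placed in $\Delta$. Induction on program syntax itself takes place outside the calculus.

### 2.2 Main Results

**Theorem 1** (Completeness). *Let $\Delta$ be acyclic and linear, and let $t,u$ be closed terms of one sort. The following are equivalent:*

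1. *$[\![t]\!]\subseteq[\![u]\!]$ in every Kleisli model of $\Delta$;*
2. *$[\![t]\!]\subseteq[\![u]\!]$ in every such model whose sorts are finite lattices and whose operations are pure;*
3. *$\Delta\vdash t\le u$.*

*If $u$ is an implementation, they are also equivalent to:*

4. *$[\![t]\!]\subseteq\mathit{return}(|u|)$ in every model of $\Delta$ that runs $u$.*

Tower is the class of problems solvable in time a tower of exponentials of elementary height. Hardness is under elementary reductions [22].

**Theorem 2** (Decidability). *Given $\Delta,t,u$ as in Theorem 1, an algorithm returns a derivation of $t\le u$ or a finite countermodel. Deciding which exists is Tower-complete. Hardness holds with one sort, one connection, only constants, and no assumptions.*

A *classical model* interprets sorts as complete lattices, connections as ordinary Galois connections, and operations as monotone maps. Terms denote lattice elements. Call a graph *linked* if it has two distinct simple cycles with a directed path, possibly empty, from one to the other.

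**Theorem 3** (Classical dichotomy). *Fix a graph of connections, and consider the inequalities between closed terms that hold in all classical models.*

1. *If the graph is not linked, this set is decidable.*
2. *If it is linked, this set is not recursively enumerable.*
3. *For one sort with two connections, it is $\Sigma^1_1$-complete.*

*The lower bounds need no operations other than constants.*

## 3. Completeness: The Easy Parts

The *components* of a closed term are the arguments of its top constructor. The sole component of $\mu x.e$ is $e[\mu x.e]$, and we regard its top constructor as the identity. Closing $\{t\}$ under components gives the Fischer–Ladner closure $\mathit{Cl}(t)$, which has at most as many members as $t$ has symbols.

Let $C$ be closed under components, and let $I$ give each member of $C$ a value of its sort. Values may be downsets, lattice elements, or closed terms ordered by derivability. Call $I$ an *invariant* if, for each $r\in C$, the top constructor of $r$ sends the values of its components to something below $I(r)$.

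**Lemma 1** (Invariants). *If $I$ is an invariant and $\bar q$ and $e[\bar q]$ lie in $C$, then $e(I(\bar q))\le I(e[\bar q])$. In particular, the value of each $r\in C$ is below $I(r)$.*

*Proof.* Use induction on $e$. Variables are immediate, and constructors other than $\mu$ follow by monotonicity. Let $e=\mu y.e'$ and $r=e[\bar q]$. Then $e'(I(\bar q),I(r))\le I(e'[\bar q,r])\le I(r)$, and fixed point induction applies. □

**Lemma 2** (Soundness). *Suppose $\Delta\vdash t\le u$. Then $[\![t]\!]\subseteq[\![u]\!]$ in every model of $\Delta$. If the model runs $u$, then $[\![u]\!]\subseteq\mathit{return}(|u|)$.*

*Proof.* Interpret $X\to Y$ as $\{a\mid\forall b\sqsubseteq a.\ b\in X\Rightarrow b\in Y\}$ and $\mu$ as an inductive predicate. Each rule follows by unfolding definitions, without excluded middle.

For the second claim, show $[\![e]\!](\mathit{return}\,\bar a)\subseteq\mathit{return}(|e|(\bar a))$ by induction on $e$. Only $\mu y.e'$ needs comment. Its value $b$ satisfies $|e'|(\bar a,b)\sqsubseteq b$, so $\mathit{return}(b)$ is a pre-fixed point of the body on downsets. □

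The last argument needs only an upper bound for each join and a pre-fixed point for each $\mu$. An executable analyzer may therefore use widening.

### 3.1 Test Models

Fix $\Delta,t,u$ through section 5. Let $P=\mathit{Cl}(t)$. Let $Q$ be the closure of $\{u\}$ under components and under $f(\bar q)\mapsto\mathit{spec}_f[\bar q]$. Write $Q_A$ for its members of sort $A$.

To compute $Q$, start from $\mathit{Cl}(u)$ and process the operations from last to first. Processing $f$ adds no term headed by $f$ or a later operation, and multiplies the size by at most one plus the size of $\mathit{spec}_f$. So $Q$ has at most exponential size.

A set $\tau\subseteq Q_A$ is *closed* if it contains each member of $Q_A$ that is:

- the term $\top$;
- a join with a component in $\tau$, or a meet with both components in $\tau$;
- a $\mu$-term whose component is in $\tau$; or
- a term $f(\bar q)$ with $\mathit{spec}_f[\bar q]\in\tau$.

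For a connection $i:A\to B$, write $\tau\to_i\tau'$ if

$$q\in\tau,\ \alpha_iq\in Q\implies\alpha_iq\in\tau',\qquad\quad q\in\tau',\ \gamma_iq\in Q\implies\gamma_iq\in\tau.$$

A *profile* $\sigma$ of sort $A$ labels each path $w$ starting at $A$ with a closed set $\sigma(w)$ of its end sort, so that $\sigma(w)\to_i\sigma(wi)$. Its *root* is $\sigma(\varepsilon)$. Its $i$-th subtree is the profile $\eta_i\sigma=\sigma(i\,\cdot)$.

Conversely, let $\tau$ be closed, and take a profile $\sigma_i$ with $\tau\to_i\sigma_i(\varepsilon)$ for each outgoing connection $i$. These *glue* to a profile with root $\tau$ and subtrees $\sigma_i$. A *type* is a root of a profile. The types are computed by repeatedly discarding closed sets that have no remaining $i$-successor for some $i$.

Order the set $Z_A$ of profiles by

$$\sigma\sqsubseteq\sigma'\iff\sigma(w)\supseteq\sigma'(w)\text{ for all }w.$$

All the conditions on profiles are Horn conditions, so profiles are closed under pointwise intersection. Hence $Z_A$ is a complete lattice. For $S\subseteq Q_A$, let $\langle S\rangle$ be the greatest profile whose root contains $S$. Then

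$$\sigma\sqsubseteq\langle S\rangle\iff S\subseteq\sigma(\varepsilon).$$

Put $f[\bar\tau]=\{f(\bar q)\in Q\mid q_j\in\tau_j\text{ for all }j\}$, and interpret $f$ as the pure operation

$$f(\sigma_1,\dots,\sigma_n)=\langle f[\sigma_1(\varepsilon),\dots,\sigma_n(\varepsilon)]\rangle.$$

This defines a Kleisli model $Z$.

A *test model* has at each sort a subset of $Z_A$ that is closed under all meets and contains every $\langle q\rangle$ with $q\in Q_A$. It therefore contains every $\langle S\rangle$ and inherits the operations of $Z$. It interprets $i$ by $\pi\circ\eta_i$, where $\pi\sigma$ is its least member above $\sigma$. The map $\pi$ preserves roots, because $\sigma\sqsubseteq\langle q\rangle$ exactly when $\pi\sigma\sqsubseteq\langle q\rangle$. The model $Z$ is itself a test model.

**Lemma 3** (Test models). *Every test model satisfies $\Delta$ and has $[\![u]\!]\subseteq{\downarrow}\langle u\rangle$. If $u$ is an implementation, then $|u|\sqsubseteq\langle u\rangle$.*

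*Proof.* Put $I(q)={\downarrow}\langle q\rangle=\{\sigma\mid q\in\sigma(\varepsilon)\}$. This is an invariant on $Q$. Closedness handles the lattice constructors and $\mu$, the relation $\to_i$ handles $\alpha_i$ and $\gamma_i$, and the definition of $f$ handles operations. Lemma 1 gives $[\![u]\!]\subseteq I(u)$.

For an implementation $u$, the same inclusions show that $q\mapsto\langle q\rangle$ is an invariant on $\mathit{Cl}(u)$ for pure evaluation. So $|u|\sqsubseteq\langle u\rangle$.

By linearity it suffices to check $\Delta$ on principal downsets. Let $\sigma\in\mathit{spec}_f({\downarrow}\sigma_1,\dots,{\downarrow}\sigma_n)$. Take any $f(\bar q)\in Q$ with $q_j\in\sigma_j(\varepsilon)$ for all $j$. Then ${\downarrow}\sigma_j\subseteq I(q_j)$, so Lemma 1 puts $\mathit{spec}_f[\bar q]$ in the root of $\sigma$. By closedness $f(\bar q)$ is there too. Hence $\sigma\sqsubseteq f(\bar\sigma)$. □

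Everything now turns on one condition:

$$\text{in }Z,\text{ every }\sigma\in[\![t]\!]\text{ has }u\in\sigma(\varepsilon).\tag{$\star$}$$

**Lemma 4** (Finite countermodels). *If $(\star)$ fails, a finite test model refutes statement 2 of Theorem 1, and also statement 4 when $u$ is an implementation.*

*Proof.* By Lemma 1, the sets $[\![p]\!]$ form the least invariant on $P$. Membership in them is thus generated by rules with finitely many premises. These are downward closure and the constructor rules, such as "from $\sigma\in[\![p]\!]$ infer $\eta_i\sigma\in[\![\alpha_ip]\!]$".

Take a finite proof of $\sigma\in[\![t]\!]$ with $u\notin\sigma(\varepsilon)$. Close the profiles in this proof and all the $\langle q\rangle$ under meets. The result is a finite test model. Wherever the proof uses $\eta_i$, both argument and value lie in this model, so the proof remains correct there. Now apply Lemma 3. □

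## 4. Computing the Specification

When the graph has cycles, $Z$ is generally infinite. We show that each $[\![p]\!]$ in $Z$ is nevertheless recognized by a finite automaton.

An *automaton* has finitely many sorted states, including a state $1$ of each sort. A transition has the form $a\leftarrow(S;(a_i)_i)$, where $S\subseteq Q_A$ and $i$ ranges over the connections leaving the sort $A$ of $a$. The state $1$ has the sole transition $(\emptyset;1,\dots,1)$. The languages $\mathcal L(a)$ are the least sets with $\mathcal L(1)=Z_A$ such that, for each transition,

$$S\subseteq\sigma(\varepsilon)\text{ and }\eta_i\sigma\in\mathcal L(a_i)\text{ for all }i\implies\sigma\in\mathcal L(a).$$

The set $\mathit{roots}(a)$ of roots of members of $\mathcal L(a)$ is computable. Start with all types in $\mathit{roots}(1)$. Add a type $\tau$ to $\mathit{roots}(a)$ whenever some transition has $S\subseteq\tau$ and each $\mathit{roots}(a_i)$ contains an $i$-successor of $\tau$. Gluing shows that this is exact.

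The difficulty is $\alpha_i$. Its downward closure hides an entire profile above the one being read. Under $\mu$, these hidden profiles nest to unbounded depth. The next definition bounds the nesting.

### 4.1 Patterns

A *pattern* is a finite set of items of one sort. An *item* is either a term $p\in P$ or a *box* $[\tau\mid d]$. In a box, $\tau$ is a type and $d$ is a pattern whose own boxes have types *strictly* contained in $\tau$.

Boxes nest at most $|Q|+1$ deep. If there are $N$ patterns of depth at most $h$, there are at most $2^{|P|+2^{|Q|}N}$ of depth at most $h+1$. So the number of patterns is bounded by a tower of height $O(|Q|)$ over $|P|+|Q|$.

A *valuation* $V$ gives each $p\in P$ a downset of $Z$. It interprets a pattern as the intersection of its items, where

$$\|p\|_V=V(p),\qquad\|[\tau\mid d]\|_V={\downarrow}\{\sigma\in\|d\|_V\mid\sigma(\varepsilon)=\tau\}.$$

This interpretation is monotone in $V$ and preserves unions of increasing sequences of valuations.

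**Lemma 5** (Boxing). *Let $\tau$ be a type and $d$ a pattern. If some box of $d$ has a type not contained in $\tau$, then no $\|d\|_V$ has a member with root $\tau$. Otherwise one can compute a box $\tau\cdot d$ of type $\tau$ such that, for every $V$,*

$$\|\tau\cdot d\|_V={\downarrow}\{\sigma\in\|d\|_V\mid\sigma(\varepsilon)=\tau\}.$$

*Proof.* The root of any member of a box contains the type of that box. This proves the first claim.

For the second, replace each box $[\tau\mid d']$ of $d$ with type exactly $\tau$ by the items of $d'$. A profile with root $\tau$ lies in $\|[\tau\mid d']\|_V$ exactly when it lies in the downset $\|d'\|_V$. So the resulting pattern $d''$ has the same members with root $\tau$ as $d$. All its boxes have strictly smaller types, and we take $\tau\cdot d=[\tau\mid d'']$. □

### 4.2 Grammars

A *clause* is a tuple $c=(S;(d_i)_i)$ with $S\subseteq Q_A$ and a pattern for each outgoing connection. It denotes

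$$\|c\|_V=\{\sigma\mid S\subseteq\sigma(\varepsilon)\text{ and }\eta_i\sigma\in\|d_i\|_V\text{ for all }i\}.$$

A *grammar* $G$ gives each $p\in P$ a set $G(p)$ of clauses. It acts on valuations by $G[V](p)=\bigcup_{c\in G(p)}\|c\|_V$. Let $V_G$ be the least fixed point of this action.

Extend $G$ to patterns and boxes by recursion on depth.

- A clause of $G(d)$ is the componentwise union of one clause for each item of $d$.
- A clause of $G([\tau\mid d])$ has the form $(\tau;(\{\tau_i\cdot d_i\})_i)$. Here $(S;(d_i)_i)\in G(d)$ has $S\subseteq\tau$, and each $\tau_i$ is a type such that $\tau\to_i\tau_i$ and $\tau_i\cdot d_i$ is defined.

**Lemma 6** (Unfolding). *For every pattern or item $d$, we have $\|d\|_{G[V]}=\bigcup_{c\in G(d)}\|c\|_V$.*

*Proof.* Use induction on depth. Terms hold by definition, and patterns follow by distributing intersection over union. Consider a box $[\tau\mid d]$.

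Suppose $\sigma\sqsubseteq\sigma'$, where $\sigma'\in\|d\|_{G[V]}$ has root $\tau$. By induction $\sigma'$ satisfies some $(S;(d_i)_i)\in G(d)$. Put $\tau_i=\sigma'(i)$. Lemma 5 shows that $\tau_i\cdot d_i$ is defined and contains $\eta_i\sigma$. Also $\tau\subseteq\sigma(\varepsilon)$, so $\sigma$ satisfies the corresponding clause of the box.

Conversely, let $\sigma$ satisfy that clause. Choose $\rho_i\sqsupseteq\eta_i\sigma$ in $\|d_i\|_V$ with root $\tau_i$. Glue these under $\tau$ to obtain $\sigma'\sqsupseteq\sigma$. Then $\sigma'$ satisfies $(S;(d_i)_i)$, so it lies in $\|d\|_{G[V]}$. □

**Lemma 7** (Grammars are automata). *From $G$ one can compute an automaton whose states are the patterns, with $\mathcal L(d)=\|d\|_{V_G}$.*

*Proof.* Call $d$ *bare* if it has no term item at any depth, and let $S_d$ be the union of the types of its boxes. Each type $\tau$ is the root of $\langle\tau\rangle$. Induction on depth therefore shows that a bare $d$ denotes ${\downarrow}\langle S_d\rangle$ under every valuation. Under the empty valuation, all other patterns denote $\emptyset$.

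Take the empty pattern as $1$. Give $d$ the transitions $G(d)$, and also $(S_d;1,\dots,1)$ if $d$ is bare. By Lemma 6 the sets $\|d\|_{V_G}$ are closed under the transitions, so $\mathcal L(d)\subseteq\|d\|_{V_G}$.

For the converse, let $V_0$ be empty and $V_{n+1}=G[V_n]$. Induction on $n$, using Lemma 6, gives $\|d\|_{V_n}\subseteq\mathcal L(d)$. Take the union over $n$. □

### 4.3 Saturation

**Lemma 8** (Regularity). *One can compute an automaton with a state $a_p$ for each $p\in P$ such that $\mathcal L(a_p)=[\![p]\!]$ in $Z$.*

*Proof.* Let $V_*(p)=[\![p]\!]$. Call $G$ *sound* if $G[V_*]\subseteq V_*$. Then $V_G\subseteq V_*$, and Lemma 6 gives

$$\|c\|_{V_*}\subseteq\|d\|_{V_*}\quad\text{for all }c\in G(d).\tag{1}$$

Given a sound $G$, we compute for each $p$ a set $N(p)$ of clauses with two properties:

- **(a)** The top constructor of $p$, applied to the $V_G$-values of its components, gives a subset of $\bigcup_{c\in N(p)}\|c\|_{V_G}$.
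- **(b)** Each $c\in N(p)$ has $\|c\|_{V_*}\subseteq[\![p]\!]$.

For constructors other than $\alpha_i$ we use this table.

| $p$ | $N(p)$ |
|---|---|
| $\bot$ | no clauses |
| $\top$ | $G(\emptyset)$ |
| $p_1\vee p_2$ | $G(p_1)\cup G(p_2)$ |
| $p_1\wedge p_2$ | $G(\{p_1,p_2\})$ |
| $\mu x.e$ | $G(e[p])$ |
| $\gamma_ip'$ | the clause with $d_i=\{p'\}$ and all other entries empty |
| $f(\bar p)$ | all $(f[\bar\tau];\emptyset,\dots,\emptyset)$ with each $\tau_j$ the root of a member of $V_G(p_j)$ |

Both properties follow from the definitions, Lemma 6 and (1). Lemma 7 makes the last row computable.

Now let $p=\alpha_ip'$. Consider every type $\tau$ and every clause $(\tau;(\{b_j\})_j)$ of $G([\tau\mid\{p'\}])$ for which all $\|b_j\|_{V_G}$ are nonempty. Lemma 7 decides this. Let $N(p)$ be the union of the corresponding sets $G(b_i)$.

For (a), take $\sigma\in V_G(p')$ with root $\tau$. By Lemma 6 it satisfies one of these clauses. Hence ${\downarrow}\eta_i\sigma\subseteq\|b_i\|_{V_G}$, and $G(b_i)$ covers this set.

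For (b), by (1) it suffices to show $\|b_i\|_{V_*}\subseteq[\![\alpha_ip']\!]$. Let $\tau_j$ be the type of $b_j$. Given $\rho\in\|b_i\|_{V_*}$, choose $\rho_i\sqsupseteq\rho$ in that set with root $\tau_i$. For $j\ne i$, nonemptiness lets us choose $\rho_j\in\|b_j\|_{V_*}$ with root $\tau_j$. Glue them under $\tau$. By (1) the resulting profile $\sigma$ lies in $[\![p']\!]$, and $\rho\sqsubseteq\eta_i\sigma$.

Start from the empty grammar and repeatedly add the clauses $N(p)$. Property (b) preserves soundness. There are finitely many clauses, so the process stops. At that point (a) makes $V_G$ an invariant on $P$, and Lemma 1 gives $V_*\subseteq V_G$. Apply Lemma 7 with $a_p=\{p\}$. □

## 5. From Automata to Calculations

An automaton can be written as a term. Form the equations $x_1=\top$ and, for the other states,

$$x_a=\bigvee_{a\leftarrow(S;(a_i)_i)}\Big(\bigwedge S\wedge\bigwedge_i\gamma_ix_{a_i}\Big).$$

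Bekić's elimination of simultaneous fixed points [1] gives closed terms $\ulcorner a\urcorner$. Using monotonicity, *fold* and *induction*, these provably solve the equations and lie below any family of closed terms that is provably a pre-fixed point.

At each sort, the closed terms with implication form a Heyting algebra under derivability. By the prime filter theorem, $c\le c'$ is derivable exactly when every prime filter containing $c$ contains $c'$.

The map $\gamma_i$ preserves finite joins by *extension*, and finite meets because it is a right adjoint. So each prime filter $F$ gives a prime filter $\eta_iF=\{c\mid\gamma_ic\in F\}$. The rules show that $F\cap Q$ is closed and that $F\cap Q\to_i\eta_iF\cap Q$. The equations give

$$\ulcorner a\urcorner\in F\iff\text{some }a\leftarrow(S;(a_i)_i)\text{ has }S\subseteq F\text{ and all }\ulcorner a_i\urcorner\in\eta_iF.\tag{2}$$

Say that a profile $\sigma$ *fits* $F$ if $\sigma(\varepsilon)=F\cap Q$, and $\ulcorner b\urcorner\in F$ for every state $b$ accepting $\sigma$.

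**Lemma 9** (Fitting). *If a prime filter $F$ contains $\ulcorner a^1\urcorner,\dots,\ulcorner a^n\urcorner$, then some profile accepted by all these states fits $F$.*

*Proof.* Use induction on $n$. For $n=0$, label each path $w$ with $\eta_wF\cap Q$, where $\eta_w$ applies the maps along $w$. This gives a profile $h(F)$ with $\eta_ih(F)=h(\eta_iF)$. It fits $F$, by (2) and induction on acceptance.

Assume the claim for $n$. For a state $a$, let $\Phi_a(F)$ say:

> For all states $a^1,\dots,a^n$ whose terms lie in $F$, some profile accepted by $a$ and by every $a^j$ fits $F$.

We must show that $\ulcorner a\urcorner\in F$ implies $\Phi_a(F)$.

Let $E$ be the finite set consisting of $Q_A$ and the terms of all states of sort $A$. Then $\Phi_a(F)$ depends only on $F\cap E$. Define

$$J(a)=\bigwedge_X\Big(\bigwedge X\to\bigvee(E\setminus X)\Big),$$

where $X$ ranges over the sets $F\cap E$ for which $\Phi_a(F)$ fails. By primeness, $J(a)\in F$ implies $\Phi_a(F)$. Conversely, suppose every prime filter containing $c$ satisfies $\Phi_a$. Then $c\wedge\bigwedge X\le\bigvee(E\setminus X)$ for each such $X$, so $c\le J(a)$.

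It remains to show that $J$ is a pre-fixed point of the equations, since then $\ulcorner a\urcorner\le J(a)$. The induction hypothesis gives $\top\le J(1)$.

Take a transition $a\leftarrow(S;(a_i)_i)$ and a prime filter $F$ containing $\bigwedge S\wedge\bigwedge_i\gamma_iJ(a_i)$. We prove $\Phi_a(F)$. Given $a^1,\dots,a^n$ with terms in $F$, use (2) to choose transitions $a^j\leftarrow(S^j;(a^j_i)_i)$. Since $J(a_i)\in\eta_iF$, some $\sigma_i$ fits $\eta_iF$ and is accepted by $a_i$ and every $a^j_i$.

Glue the $\sigma_i$ under $F\cap Q$. The result is accepted by $a$ and every $a^j$. If a state $b$ accepts it, then $b$ does so by a transition whose successor states accept the $\sigma_i$. By fitting and (2), $\ulcorner b\urcorner\in F$. So the glued profile fits $F$. □

The prime filter theorem turns Lemma 9 into two facts about derivability:

$$\textstyle\bigcap_j\mathcal L(a^j)\subseteq\mathcal L(b)\implies\Delta\vdash\bigwedge_j\ulcorner a^j\urcorner\le\ulcorner b\urcorner,\tag{3}$$

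$$\textstyle\Delta\vdash\ulcorner a\urcorner\le\bigvee_{\tau\in\mathit{roots}(a)}\bigwedge\tau.\tag{4}$$

**Lemma 10** (Calculation). *If $(\star)$ holds, then $\Delta\vdash t\le u$.*

*Proof.* Enlarge the automaton of Lemma 8 with two kinds of state, each having one transition.

- For each $S\subseteq Q_A$, add a state with transition $(S;1,\dots,1)$. Its language is ${\downarrow}\langle S\rangle$ and its term is equivalent to $\bigwedge S$.
- For each $i$ and each $p\in P$ of its target sort, add a state whose transition has $S=\emptyset$, $a_p$ at $i$, and $1$ elsewhere. Its language is $\gamma_i[\![p]\!]$ and its term is equivalent to $\gamma_i\ulcorner a_p\urcorner$.

We claim that $I(p)=\ulcorner a_p\urcorner$ is an invariant on $P$ under derivability. The case $\bot$ is trivial. The cases $\top,\vee,\wedge,\mu,\gamma_i$ are instances of (3).

For $p=\alpha_ip'$ we have $[\![p']\!]\subseteq\gamma_i[\![p]\!]$. So (3) gives $I(p')\le\gamma_iI(p)$, and *reductive* gives $\alpha_iI(p')\le I(p)$.

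For $p=f(\bar p)$, let $\tau_j$ range over $\mathit{roots}(a_{p_j})$. Then

$$\begin{aligned}
f(I(\bar p))&\le\textstyle\bigvee_{\bar\tau}f(\bigwedge\tau_1,\dots,\bigwedge\tau_n)&&\text{by (4) and extension}\\
&\le\textstyle\bigvee_{\bar\tau}\bigwedge f[\bar\tau]&&\text{by monotonicity}\\
&\le I(p)&&\text{by (3), as }{\downarrow}\langle f[\bar\tau]\rangle\subseteq[\![p]\!].
\end{aligned}$$

Lemma 1 now derives $t\le I(t)$. Finally $(\star)$ and (3) derive $I(t)\le u$. □

*Proof of Theorem 1.* By Lemma 2, statement 3 implies 1 and 4, and 1 clearly implies 2. By Lemma 4, each of 2 and 4 implies $(\star)$. By Lemma 10, $(\star)$ implies 3. □

*Proof of Theorem 2, upper bound.* Condition $(\star)$ says that every member of $\mathit{roots}(a_t)$ contains $u$. Section 4 decides this in time elementary in the input size and the number of patterns, so the problem is in Tower. Once the answer is known, enumerate derivations or finite models accordingly. Theorem 1 guarantees success. □

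For a fixed acyclic graph, $Z$ has only $2^{O(|Q|)}$ elements. Then $(\star)$ can be evaluated directly, in time exponential in a polynomial of the sizes of $t$ and $Q$.

## 6. The Cost of Calculation

We now prove the lower bound of Theorem 2, using Stockmeyer's technique of nested counters [24]. There is one sort and one connection. Fix $n\ge1$, and put $T_0=1$ and $T_j=T_{j-1}2^{T_{j-1}}$.

Each level $j=1,\dots,n+1$ has a constant $m_j$ and its own finite set of constants called *letters*. Let $\mathit{clash}_j$ be the join of all $\ell\wedge\ell'$ for distinct letters of level $j$. Put

$$u=\mu x.\ \alpha x\vee\gamma x\vee\bigvee_j\big(m_j\wedge\mu y.\,\mathit{clash}_j\vee\gamma y\big).$$

Call a point *safe* if it lies outside $[\![u]\!]$. If $a$ is safe, so are $\eta a$ and every $a'$ with $a\sqsubseteq\eta a'$. If a safe point satisfies $m_j$, then each point of its $\eta$-orbit carries at most one letter of level $j$.

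***Counters*** For $j\le n$ the letters are bit triples $(s,b,c)$, standing for start of block, digit and carry. Write $[\theta]$ for the join of the level-$j$ letters satisfying $\theta$. Define $W_0(\psi,\varphi)=\gamma\varphi$ and

$$W_j(\psi,\varphi)=\alpha\Big(m_j\wedge\gamma\big(\mathit{init}\wedge\mu x.\ \mathit{step}\wedge((\mathit{last}\wedge\gamma\varphi)\vee(\mathit{more}\wedge\gamma(\psi\wedge x)))\big)\Big),$$

where

$$\begin{aligned}
\mathit{init}&=[s=1,b=0,c=1]\wedge W_{j-1}([s=0,b=0],\top),\\
\mathit{step}&=\textstyle\bigvee_\ell\ \ell\wedge W_{j-1}(\top,[s=s_\ell,\ b=b_\ell\oplus c_\ell])\wedge\gamma[c=\max(s,b_\ell c_\ell)],\\
\mathit{last}&=[bc=1]\wedge\gamma[s=1],\qquad\mathit{more}=[bc=0]\vee\gamma[s=0].
\end{aligned}$$

**Lemma 11** (Waiting). *If a safe point $a$ satisfies $W_j(\psi,\varphi)$, then $\eta^ka$ satisfies $\psi$ for $0<k<T_j$, and $\eta^{T_j}a$ satisfies $\varphi$.*

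*Proof.* The case $j=0$ is immediate. Otherwise $a\sqsubseteq a''=\eta a'$, where $a'$ is safe and satisfies $m_j$, and $a''$ satisfies *init* and the loop. Along the orbit of $a''$, the loop exits at some finite position $K$.

Letters on this orbit are unique. By the induction hypothesis, *init* and *step* determine them through position $K+1$. They list $0,1,2,\dots$ in binary, in blocks of length $T_{j-1}$, least significant digit first. The term *last* first holds, and *more* first fails, at the final digit of the all-ones block. Thus $K+1=T_j$.

The conclusion holds for $a''$. It descends to $a$ because $\eta^ka\sqsubseteq\eta^ka''$. □

***A model where waiting succeeds*** Take as points all infinite sequences $w$ of sets of letters, ordered by pointwise reverse inclusion, with $\eta$ the shift. A letter holds at $w$ if it belongs to $w(0)$. For each $w$ with no level-$j$ clash at any position, add a point $(j,w)$ comparable only to itself. It satisfies only $m_j$, and $\eta(j,w)=w$. No sequence satisfies any $m_j$. In this model $[\![u]\!]=\emptyset$.

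Suppose $w$ contains all letters of levels up to $j$ at every position. Suppose also that each of $\psi,\varphi$ is $\top$ or a join of letters of level $j+1$. Then the converse of Lemma 11 holds at $w$.

To see this for $j>0$, replace the level-$j$ letters of $w$ by the counter sequence, obtaining $w'$. Then $w\sqsubseteq w'=\eta(j,w')$. The truth of $\psi$ and $\varphi$ is unchanged. By induction on $j$, the sequence $w'$ satisfies *init* and the loop.

***The reduction*** It is Tower-complete to decide whether a deterministic Turing machine accepts the empty input within $T_n-1$ cells, for $n$ in unary [22]. Write its configurations consecutively, separated by $\#$. This gives a sequence of the form

$$v_0=\mathit{start},\quad v_1=\dots=v_{T_n-1}=\mathit{blank},\quad v_{T_n}=\#,\quad v_{k+1+T_n}=g(v_k,v_{k+1},v_{k+2}).$$

The local rule $g$ creates the head after *start* and discards a head that leaves the tape. The machine accepts exactly when an accepting symbol occurs.

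Use these symbols as the letters of level $n+1$, and let $\mathit{acc}$ be the join of the accepting ones. Put

$$t=m_{n+1}\wedge\gamma\big(\mathit{start}\wedge W_n(\mathit{blank},\#)\wedge\mu x.\,\mathit{acc}\vee(\mathit{next}\wedge\gamma x)\big),$$

$$\mathit{next}=\textstyle\bigvee_{\ell_1,\ell_2,\ell_3}\ \ell_1\wedge\gamma\ell_2\wedge\gamma\gamma\ell_3\wedge\gamma W_n(\top,g(\ell_1,\ell_2,\ell_3)).$$

If a safe point satisfies $t$, Lemma 11 and uniqueness of letters force the rest of its orbit to spell $v$ until the loop exits. So the machine accepts.

Conversely, suppose the machine accepts. Let $w(k)$ consist of $v_k$ and all letters of lower levels. Then $(n+1,w)$ is a safe point satisfying $t$ in the model above.

Thus $t\le u$ is valid exactly when the machine does not accept. The terms have at most exponential size, and Tower is closed under complement. This completes the proof of Theorem 2. □

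## 7. Classical Galois Connections

In this section terms are evaluated in classical models, and $|t|$ denotes the resulting value. Loops in the graph arise naturally here, since the strongest postcondition and weakest liberal precondition of a command connect a lattice to itself.

For a path $w=i_1\cdots i_k$, write $\alpha_w=\alpha_{i_k}\cdots\alpha_{i_1}$ and $\gamma_w=\gamma_{i_1}\cdots\gamma_{i_k}$.

### 7.1 Infinite Proofs

A *position* $(p,w,q)$ stands for the inequality $\alpha_wp\le q$ between closed terms. An *infinite proof* is a finite or infinite tree of the rules in figure 2, in which every infinite branch uses the left $\mu$ rule infinitely often. Call a position *provable* if it has such a proof.

| Left conclusion | Premises | Right conclusion | Premises |
|---|---|---|---|
| $(\bot,w,q)$ | none | $(p,w,\top)$ | none |
| $(p_1\vee p_2,w,q)$ | both $(p_j,w,q)$ | $(p,w,q_1\wedge q_2)$ | both $(p,w,q_j)$ |
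| $(p_1\wedge p_2,w,q)$ | one $(p_j,w,q)$ | $(p,w,q_1\vee q_2)$ | one $(p,w,q_j)$ |
| $(\alpha_ip,w,q)$ | $(p,iw,q)$ | $(p,w,\gamma_iq)$ | $(p,wi,q)$ |
| $(\gamma_ip,iw,q)$ | $(p,w,q)$ | $(p,wi,\alpha_iq)$ | $(p,w,q)$ |
| $(\mu x.e,w,q)$ | $(e[\mu x.e],w,q)$ | $(p,w,\mu x.e)$ | $(p,w,e[\mu x.e])$ |

In addition, $(f(\bar p),\varepsilon,f(\bar q))$ follows from all the $(p_j,\varepsilon,q_j)$.

**Figure 2:** Rules for positions

**Lemma 12** (Classical validity). *A position is provable exactly when its inequality holds in all classical models.*

*Proof.* Let $p$ and $q$ range over the closures of the two given terms.

*Soundness.* In a model, define approximations $p^\xi$ by recursion on the ordinal $\xi$ and then on size. Put $(\mu x.e)^\xi=\bigsqcup_{\zeta<\xi}(e[\mu x.e])^\zeta$, and let the superscript commute with the other constructors. The approximations increase and stabilize at an invariant. By Lemma 1, $|p|\sqsubseteq p^\xi$ for large $\xi$.

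Call a position *$\xi$-false* if $\alpha_w(p^\xi)\not\sqsubseteq|q|$. Every rule with a $\xi$-false conclusion has a $\xi$-false premise. Since $\alpha_w$ preserves joins, the premise of the left $\mu$ rule is even $\zeta$-false for some $\zeta<\xi$. A proof of a false position would thus yield an infinite descending sequence of ordinals.

*Completeness.* Let $D_\xi$ be the least set of positions with two properties. It is closed under all rules except left $\mu$. It also contains each left $\mu$ conclusion whose premise lies in $D_\zeta$ for every $\zeta<\xi$.

These sets decrease and stabilize at some $D_\kappa$. Each member of $D_\kappa=D_{\kappa+1}$ has a finite derivation from left $\mu$ conclusions whose premises lie in $D_\kappa$. Iterating gives an infinite proof.

We now build a model. At sort $C$, take the triples $(p,\xi,w)$ with $\xi\le\kappa$ and $w$ a path from the sort of $p$ to $C$. The lattice consists of all intersections of the sets

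$$[v,q]=\{(p,\xi,w)\mid(p,wv,q)\in D_\xi\}.$$

Put $\gamma_iY=\{(p,\xi,w)\mid(p,\xi,wi)\in Y\}$. This preserves intersections and sends $[v,q]$ to $[iv,q]$. Its left adjoint sends $X$ to the least lattice element containing every $(p,\xi,wi)$ with $(p,\xi,w)\in X$. Let $f(\bar X)$ be the least element containing every $(f(\bar p),\xi,\varepsilon)$ with all $(p_j,\xi,\varepsilon)\in X_j$.

The right rules and the rule for $f$ make $q\mapsto[\varepsilon,q]$ an invariant. Hence $|q|\subseteq[\varepsilon,q]$.

Also $(p,\xi,\varepsilon)\in|p|$, by induction on $\xi$ and then on size. The cases $\top$ and $f$ hold by definition. The others hold because every $[v,q]$, and hence every lattice element, is closed under the left rules. For example, from $(p,\xi,\varepsilon)\in|p|$ the left $\gamma$ rule gives $(\gamma_ip,\xi,i)\in|p|$, that is, $(\gamma_ip,\xi,\varepsilon)\in\gamma_i|p|$. The case $\mu$ uses the hypothesis at all $\zeta<\xi$.

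If $\alpha_wp\le q$ is valid, then $(p,\kappa,w)\in\alpha_w|p|\subseteq[\varepsilon,q]$. So $(p,w,q)\in D_\kappa$. □

### 7.2 Running a Machine

The two terms of a position work at opposite ends of the path, but they move independently. We synchronize them by exploiting the failure of distributivity.

Fix sorts $A$ and $B$. A *path machine* has finitely many states and stores a path from $A$ to $B$. Each transition $\delta$ leads from a state $k$ to a different state $k'$ and performs one instruction:

| Instruction | $l_\delta$ | $r_\delta$ |
|---|---|---|
| replace a prefix $v$ by $v'$ | $\gamma_v\alpha_{v'}L_{k'}$ | $R_{k'}$ |
| replace a suffix $v$ by $v'$ | $L_{k'}$ | $\alpha_v\gamma_{v'}R_{k'}$ |
| append any power of a closed path $b$ | $L_{k'}$ | $\mu z.\,R_{k'}\vee\gamma_bz$ |

Here $v$ and $v'$ have the same endpoints. The requirement $k'\ne k$ can always be met by adding a parity bit to the state.

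Take fresh constants $x_\delta,y_\delta$ of sort $A$. For such a constant $c$, let $\Diamond c$ be the $B$-component of the least solution of $z_C=\bigvee_{i:C'\to C}\alpha_iz_{C'}$, with the extra disjunct $c$ when $C=A$. Then $(c,w,\Diamond c)$ has a finite proof for every path $w$ from $A$ to $B$. Define

$$L_k=\bigwedge_{\delta\text{ from }k}\big(x_\delta\vee(y_\delta\wedge l_\delta)\big),\qquad R_k=\bigvee_{\delta\text{ from }k}\big(\Diamond x_\delta\vee(\Diamond y_\delta\wedge r_\delta)\big).$$

Each system is turned into terms by expanding its equations under $\mu$-binders until a variable repeats. Unfolding may produce several closed terms for one state. They all unfold as displayed, so we use one name for them.

**Lemma 13** (Simulation). *$(L_k,w,R_k)$ is provable exactly when the machine has an infinite run from $(k,w)$.*

*Proof.* Given a run, select its next transition $\delta$ on both sides. Split the left join and close the $x_\delta$ branch with $\Diamond x_\delta$. On the other branch select $\Diamond y_\delta\wedge r_\delta$, split it, and close its first branch with $y_\delta$. This leaves $(l_\delta,w,r_\delta)$. Perform the instruction and repeat. Each round unfolds a left $\mu$.

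For the converse, call the displayed binary joins *gates*. Call a left term *main* if it is not one of the constants $x_\delta,y_\delta$. Call a right term *main* if it does not lie within some $\Diamond c$. No left term is $\bot$ and no right term is $\top$, so finite branches end only at positions $(c,\varepsilon,c)$. A branch that splits finitely many left gates uses finitely many left rules. We need three observations.

**(i)** *If $(c,w,q)$ is provable and $q$ lies within $\Diamond c'$, then $c=c'$.* The proof has no left $\mu$ step, so it is finite and ends at $c'$.

**(ii)** *If $(c,w,q)$ is provable and $q$ is main, then $c=x_\delta$ for a gate $\delta$ that $q$ reaches without crossing a meet.* Follow the finite proof, choosing the $r$ premise at each meet. The branch must enter some $\Diamond x_\delta$, so $c=x_\delta$ by (i). At any meet crossed, the other premise would contradict (i).

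**(iii)** *If $(p,w,\Diamond c)$ is provable and $p$ is main, then $p=y_\delta\wedge l_\delta$ and $c=y_\delta$ for some $\delta$.* Follow the branch that takes the second premise at each left gate. If it splits a gate $\delta$, the first premise forces $c=x_\delta$. By (i) it can then neither select $y_\delta$ nor split the next gate, which belongs to a different transition. Such a branch can neither end nor continue legally. So it splits no gate and is finite. This forces the stated form of $p$, and (i) gives $c=y_\delta$.

Now take a proof of $(L_k,w,R_k)$. Follow the second premise at every left gate and every right meet. By (ii) and (iii), both terms remain main. So the branch is infinite and splits infinitely many left gates.

Say that the left side *passes* $\delta$ when its gate is split, and that the right side passes $\delta$ when $\Diamond y_\delta\wedge r_\delta$ is split. Apply the observations to the premises not followed. By (ii), the left side can pass only a transition leaving the right side's current state. By (iii), the right side can pass $\delta$ only while the left term is $y_\delta\wedge l_\delta$.

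Suppose both sides have passed the same transitions and are in state $k$. The right side cannot pass first, because the previous transition, if any, does not leave $k$. So the left side passes some $\delta$ from $k$ to $k'$. It cannot pass again while the right side is in state $k$, because $k'\ne k$. So the right side passes next, and passes the same $\delta$.

At that moment the position is $(y_\delta\wedge l_\delta,\,w',\,\Diamond y_\delta\wedge r_\delta)$ for some $w'$. Until the next such moment only one side changes the path, and it performs exactly the instruction of $\delta$. These moments form an infinite run. □

### 7.3 The Dichotomy

*Proof of Theorem 3.* **Part 1.** In a graph that is not linked, each nontrivial strongly connected component is a single cycle, and a path meets at most one of them. Outside a bounded prefix and suffix, a long path simply follows that cycle. It is determined by this prefix, this suffix and its length. Each rule updates the finite data and changes the length by at most one.

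Provability is therefore a Büchi game on a one-counter graph. One player picks a rule and the other picks a premise. The first wins if no premise remains or if left $\mu$ occurs infinitely often. The winner of a parity game on a pushdown graph is computable [26], so Lemma 12 gives decidability.

**Part 2.** A linked graph has a path $acb$ with all three parts nonempty and $a,b$ closed, such that $a$ and $c$ have different first edges and $b$ and $c$ have different last edges.

If the two cycles are disjoint, take for $c$ a shortest path from the first to the second, and for $a,b$ rotations of the cycles. If they meet, choose an edge of the second cycle that is not on the first. Extend it along the second cycle in both directions until it meets the first. Take this path for $c$, and rotations of the first cycle for $a$ and $b$.

Store two counters as $a^ncb^m$. Increment and decrement add or remove a prefix $a$ or a suffix $b$. Replacing the prefix $c$ by itself succeeds exactly when $n=0$. Replacing the suffix $c$ by itself succeeds exactly when $m=0$. Lemmas 12 and 13 thus reduce nontermination of deterministic two-counter machines to validity.

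**Part 3.** By König's lemma, the condition on infinite branches says that above each node only finitely many nodes are reachable without crossing a left $\mu$ rule. This condition is arithmetical, so provability is $\Sigma^1_1$.

With two loops, a path machine holds an arbitrary binary word and can use it as a queue. It can therefore simulate a Turing machine. It can also guess any natural number, by appending a power of one letter between two markers.

Given a primitive recursive tree of finite sequences of numbers, let the machine repeatedly extend its current sequence by a guessed number, and halt if the result leaves the tree. It has an infinite run exactly when the tree has an infinite branch. That problem is $\Sigma^1_1$-complete [19]. □

Every classical model is also a Kleisli model, with $\eta_i=\alpha_i$ and pure operations. This lets us compare the two readings of an inequality over the same structures.

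**Corollary 1** (The effect restores completeness). *For closed $t,u$, the judgement $[\![t]\!]\subseteq\mathit{return}(|u|)$ holds in all classical models exactly when $\emptyset\vdash t\le u$. It is therefore decidable for every graph.*

*Proof.* Lemma 2 extends to terms containing $\gamma_i$, because the inverse image of ${\downarrow}b$ under $\alpha_i$ is ${\downarrow}\gamma_ib$.

Conversely, the subtree maps of $Z$ preserve all joins, so $Z$ is a classical model. The argument of Lemma 3, with the same identity, gives $|u|\sqsubseteq\langle u\rangle$ there. The judgement thus implies $(\star)$, and Lemma 10 applies. □

## 8. Related Work

***Calculational abstract interpretation*** The method is Cousot's [8]. Kleisli Galois connections and the specification effect are due to Darais and Van Horn [10, 11]. They, and Ranzato [18], relate constructive connections to classes of classical ones. Theorem 1 concerns a different kind of completeness, that of the rules of calculation. The two evaluations in Corollary 1 generalize the familiar contrast between merging over all paths and solving dataflow equations [15].

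***Calculi of Galois connections*** Backhouse [2] develops the laws relating connections and fixed points. Cousot and Cousot [9] give a calculus for building connections, and the Galculator [23] mechanizes reasoning with them. We know of no earlier completeness or decidability theorem for the language studied here. Pous, Rot and Wagemaker [17] study completeness under hypotheses in Kleene algebra.

***Intuitionistic temporal logic*** This is the closest technical precedent. After reversing the order, $\gamma$ is the "next" operator on expanding posets. Boudou, Diéguez and Fernández-Duque prove decidability for such a logic [4], and completeness for the fragment with "eventually" [5]. Our patterns resemble their finite labelled trees, and our use of prime filters and implication is related to their use of prime types and simulation formulas. Their goals may contain implication. Ours may contain the left adjoint $\alpha$ and arbitrary least fixed points, so neither language includes the other.

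***Adjoint modalities and automata*** Vardi [25] decides the two-way $\mu$-calculus, and Enqvist [13] axiomatizes flat fragments with converse. Both work over unordered states. Sadrzadeh and Dyckhoff [20] treat adjoint pairs on distributive lattices without fixed points. Order matters here: $\alpha x\wedge y\le\alpha(x\wedge\gamma y)$ holds for functions between sets, but fails for the map from a point to the top of a two-element chain. Section 4 adapts the saturation method for pushdown systems [3]. Describing the right-hand side by finite types is familiar from containment of monadic Datalog programs [7].

***Fixed points on lattices*** Figure 2 follows Whitman's analysis of free lattices [27] and Santocanale's games for free $\mu$-lattices [21]. The model in Lemma 12 is built in the style of residuated frames [14]. Undecidability of action logic [6, 16] uses a binary product, whereas Theorem 3 needs only unary adjoints. Ding et al. [12] study a lattice-based modal $\mu$-calculus and leave its proof theory for future work. Theorem 3 shows that its version with two adjoint pairs has no complete effective proof system.

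***Future directions*** Our language has no greatest fixed points and no product structure on sorts. The algorithm finds the calculation for a given candidate analyzer, and does not choose the most precise one. We leave these extensions, and an Agda implementation, open.

## 9. Conclusions

The specification effect was introduced so that calculated analyzers could be extracted. It also makes generic calculation complete. For terms with finite joins, finite meets and least fixed points, under acyclic linear assumptions, every valid soundness judgement has a constructive calculation that an algorithm can find. Every invalid one fails in a finite model. When both sides are instead evaluated in arbitrary complete lattices, a complete effective calculus exists exactly when the graph of connections is not linked.

## References

[1] A. Arnold and D. Niwiński. *Rudiments of μ-Calculus*. Elsevier, 2001.

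[2] R. Backhouse. Galois connections and fixed point calculus. Tutorial notes, University of Nottingham, 2001.

[3] A. Bouajjani, J. Esparza, and O. Maler. Reachability analysis of pushdown automata: Application to model-checking. In *CONCUR*, 1997.

[4] J. Boudou, M. Diéguez, and D. Fernández-Duque. A decidable intuitionistic temporal logic. arXiv:1704.02847, 2017.

[5] J. Boudou, M. Diéguez, and D. Fernández-Duque. Complete intuitionistic temporal logics in topological dynamics. arXiv:1910.00907, 2019.

[6] W. Buszkowski and E. Palka. Infinitary action logic: Complexity, models and grammars. *Studia Logica*, 2008.

[7] S. Cosmadakis, H. Gaifman, P. Kanellakis, and M. Vardi. Decidable optimization problems for database logic programs. In *STOC*, 1988.

[8] P. Cousot. The calculational design of a generic abstract interpreter. In *Calculational System Design*. IOS Press, 1999.

[9] P. Cousot and R. Cousot. A Galois connection calculus for abstract interpretation. In *POPL*, 2014.

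[10] D. Darais and D. Van Horn. Mechanically verified calculational abstract interpretation. arXiv preprint, July 2015.

[11] D. Darais and D. Van Horn. Constructive Galois connections. *Journal of Functional Programming*, 2019. arXiv:1807.08711.

[12] Y. Ding, K. Manoorkar, M. Panettiere, A. Tzimoulis, and R. Wang. Game semantics for lattice-based modal μ-calculus. arXiv:2310.13944, 2023.

[13] S. Enqvist. Flat modal fixpoint logics with the converse modality. arXiv:1710.04628, 2017.

[14] N. Galatos and P. Jipsen. Residuated frames with applications to decidability. *Transactions of the AMS*, 2013.

[15] J. Kam and J. Ullman. Monotone data flow analysis frameworks. *Acta Informatica*, 1977.

[16] S. Kuznetsov. Action logic is undecidable. arXiv:1912.11273, 2019.

[17] D. Pous, J. Rot, and J. Wagemaker. On tools for completeness of Kleene algebra with hypotheses. arXiv:2210.13020, 2022.

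[18] F. Ranzato. On constructivity of Galois connections. In *VMCAI*, 2018.

[19] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[20] M. Sadrzadeh and R. Dyckhoff. Positive logic with adjoint modalities: Proof theory, semantics and reasoning about information. arXiv:0903.2448, 2009.

[21] L. Santocanale. Free μ-lattices. *Journal of Pure and Applied Algebra*, 2002.

[22] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 2016.

[23] P. F. Silva and J. N. Oliveira. 'Galculator': Functional prototype of a Galois-connection based proof assistant. In *PPDP*, 2008.

[24] L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[25] M. Vardi. Reasoning about the past with two-way automata. In *ICALP*, 1998.

[26] I. Walukiewicz. Pushdown processes: Games and model-checking. *Information and Computation*, 2001.

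[27] P. Whitman. Free lattices. *Annals of Mathematics*, 1941.
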